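# Polynomially Many Cost Comparisons Suffice for Ordering-based Causal Structure Learning with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The removable orders (r-orders) of a maximal ancestral graph (MAG) are the minimizers of an edge-count cost introduced by Mokhtarian, Khorasani, Etesami and Kiyavash. Known methods for minimizing this cost either take exponential time or have no guarantee. We ask whether the cost by itself can lead a search to an r-order, and we show that it can. We give a deterministic algorithm that is told only whether moving one variable raises, lowers or preserves the cost. It finds an r-order of any MAG on $n$ variables with at most $2n^5$ such comparisons. A further $n^4/4$ comparisons, together with marginal independence tests, identify the Markov equivalence class (MEC). In contrast, every algorithm needs $\Omega(2^n)$ evaluations of the standard sparsity score to find a causal order. We also show that hill-climbing and Metropolis search on the r-order cost can need $2^{\Omega(n\log n)}$ steps, even when started one edge away from the optimal cost.

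## 1 Introduction

A causal graph encodes the conditional independencies (CIs) of a distribution, and observational data determine it only up to its MEC. Ordering-based methods learn the MEC by giving each order of the variables a score and searching for the best order (Teyssier and Koller 2005). For a directed acyclic graph (DAG), the usual target is a causal order (c-order).

Mokhtarian et al. (2023) proposed r-orders as a different target. These exist when some variables are unobserved, they include the c-orders, and they are exactly the minimizers of the number of edges in a graph $\mathcal G^\pi$ built from the order $\pi$. The authors argue that r-orders should be easier to find because there are more of them. They minimize the cost by hill-climbing, by policy gradient, and by value iteration. Only value iteration is guaranteed to succeed, and it takes $O(n2^n)$ steps.

However, the r-orders can still form a $2^{-\Omega(n\log n)}$ fraction of all orders. Whether they are easy to find therefore depends on what the costs of the other orders reveal about them. This leads to our question: *can a search that sees nothing but the cost find an r-order in polynomially many steps?*

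Our contributions are the following.

1. We answer the question affirmatively for all MAGs, with no bound on degrees or on confounding (Theorem 2). The algorithm only compares orders that differ in the position of one variable.
2. We show that the same comparisons yield a separating set for every non-adjacent pair that is marginally dependent. With marginal independence tests, they identify the MEC (Theorem 3).
3. We show that both the cost and the search strategy matter. The standard score for c-orders is exponentially hard for every algorithm (Proposition 1), and local search on the r-order cost can be slower than value iteration (Theorem 1).

### Related Work

Removable variables were introduced for structure learning in DAGs by Mokhtarian et al. (2021) and in MAGs by Akbari et al. (2021). Their algorithms recognize such variables by performing CI tests of their choice. Among the methods that optimize the r-order cost, the later account of Mokhtarian et al. (2024) lists only value iteration as complete. We know of no earlier subexponential guarantee for a search guided by this cost.

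For DAGs, Raskutti and Uhler (2018) score an order by the number of edges in its minimal independence map. Solus, Wang and Uhler (2021) prove that a greedy search for this score is consistent, but one step may explore an entire MEC. Chang and Taskin (2026) show that single-variable moves provide non-worsening paths to the optimum. Squires, Amaniampong and Uhler (2020) give a polynomial-time heuristic that inspects the edges created and destroyed by marginalization. For MAGs, Bernstein et al. (2020) propose a greedy search over partial orders and conjecture its consistency. None of these results gives a polynomial bound on the number of score evaluations needed to reach an optimum.

Counting evaluations of an unknown objective is the black-box model of Droste, Jansen and Wegener (2006). We borrow the word *fill* from vertex elimination (Rose, Tarjan and Lueker 1976).

## 2 Preliminary and Problem Description

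Let $\mathcal G$ be a MAG with directed and bidirected edges over a set $\mathbf V$ of $n$ variables. We write $\mathrm{Anc}(\mathbf X)$ for the ancestors of $\mathbf X$ in $\mathcal G$, including $\mathbf X$ itself, and $\mathbf S-X$ for $\mathbf S\setminus\{X\}$. A *pair* is a set of two variables. A pair $e\subseteq\mathbf S$ is *separable in* $\mathbf S$ if some subset of $\mathbf S\setminus e$ m-separates its elements in $\mathcal G$. It is then separable in every superset of $\mathbf S$. The pairs separable in $\mathbf V$ are the non-adjacent pairs.

We use three standard facts. The first two are due to Richardson and Spirtes (2002, Theorems 4.2 and 4.18). The third holds because m-separation is a graphoid (Sadeghi and Lauritzen 2014).

- **(F1)** A pair $e\subseteq\mathbf S$ is separable in $\mathbf S$ if and only if $(\mathrm{Anc}(e)\cap\mathbf S)\setminus e$ m-separates it.
- **(F2)** Let $\mathcal G_{\mathbf S}$ be the graph over $\mathbf S$ that joins the pairs not separable in $\mathbf S$, by $X\to Y$ if $X\in\mathrm{Anc}(Y)$ and by $X\leftrightarrow Y$ if neither is an ancestor of the other. Then $\mathcal G_{\mathbf S}$ and $\mathcal G$ have the same m-separations within $\mathbf S$.
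- **(F3)** If $Y\perp X\mid\mathbf N\cup\{U\}$ and $Y\perp U\mid\mathbf N\cup\{X\}$, then $Y\perp U\mid\mathbf N$. Here $\perp$ denotes m-separation.

**Definition 1 (cost).** Let $\pi=(X_1,\dots,X_s)$ be an order over $\mathbf S\subseteq\mathbf V$. The *suffix* of $X_t$ is $\{X_t,\dots,X_s\}$, and the suffix of a pair is the suffix of its earlier element. The graph $\mathcal G^\pi$ joins the pairs that are not separable in their suffix. The *cost* $C(\pi)$ is its number of edges. We say that $\pi$ *fills* a pair if the pair is separable in $\mathbf S$ but is an edge of $\mathcal G^\pi$.

Thus $C(\pi)$ is the number of filled pairs plus a constant that depends only on $\mathbf S$. For $\mathbf S=\mathbf V$, it is the cost of Mokhtarian et al. (2023) under faithfulness and exact CI tests, both of which we assume. Their Theorem 1 states that $\pi$ is an r-order if and only if $\mathcal G^\pi$ is the skeleton of $\mathcal G$. Accordingly, we call an order over any set $\mathbf S$ an *r-order* if it fills no pair.

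### Problem Description

The MAG is unknown. A *comparison* takes two orders $\pi,\pi'$ over $\mathbf V$, one obtained from the other by moving a single variable, and returns the sign of $C(\pi)-C(\pi')$. The task is to find an r-order over $\mathbf V$ with few comparisons.

Orders over a subset $\mathbf S$ can also be compared. If $\omega$ is a fixed order over $\mathbf V\setminus\mathbf S$, then $C(\omega,\pi)-C(\pi)$ is the same for all orders $\pi$ over $\mathbf S$. All proofs are in the appendix.

## 3 Ordering-based Search: Two Obstacles

In this section, we show that the usual score and the usual search strategies do not give a polynomial bound.

### Searching for a C-order

Let $C^{\mathrm{sp}}(\pi)$ count the pairs that are not m-separated by *all* the other variables of their suffix. This is the score of Raskutti and Uhler (2018), with orders written children first. For a DAG, its minimizers are the c-orders of the DAGs in the MEC.

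**Proposition 1.** *For every randomized algorithm that evaluates $C^{\mathrm{sp}}$ at most $N$ times, there is a DAG on $n$ variables on which it outputs a minimizer with probability at most $(N+1)/2^{n-2}$.*

The proof hides one separating set in an almost complete graph. This device is familiar from lower bounds on the number of CI tests (Mokhtarian et al. 2021; Franquesa Monés, Zhang and Uhler 2026), and we include the proposition for contrast.

### Searching Locally for an R-order

A *Metropolis search* is specified by a number $\gamma\in[0,1]$ and symmetric stochastic matrices $Q_1,Q_2,\dots$ on the orders over $\mathbf V$, all chosen in advance. At step $t$ it proposes $\pi'\sim Q_t(\pi,\cdot)$. It accepts if $C(\pi')\le C(\pi)$, and otherwise accepts with probability $\gamma^{C(\pi')-C(\pi)}$. The case $\gamma=0$ is randomized hill-climbing with sideways moves. The proposals may rearrange any number of variables.

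A *greedy start* draws a uniformly random order and takes a cheapest order among it and its neighbors. The neighbors are given either by all swaps or by all single-variable moves.

**Theorem 1.** *For every $m\ge1$ there is a DAG on $n=2m+3$ variables with the following properties.*

1. *At most a $1/m!$ fraction of all orders are r-orders.*
2. *A greedy start always fills at most one pair.*
3. *From a greedy start, every Metropolis search visits an r-order within $N$ steps with probability at most $(N+1)n^2/m!$.*

In this DAG, placing one particular variable first costs a single extra edge and makes the order of all other variables irrelevant. The search is drawn to this plateau and then receives no guidance.

## 4 Learning an R-order from Comparisons

We first describe how the cost changes when one variable moves. We then test whether a variable can be placed in front of a known r-order. Finally, we use this test to build an r-order.

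### Cost of a Move

**Definition 2 (critical pairs).** For $X\in\mathbf S$, let $\mathrm{Crit}(X,\mathbf S)$ be the set of pairs $e\subseteq\mathbf S-X$ that are separable in $\mathbf S$ but not in $\mathbf S-X$. We call $X$ *removable in* $\mathbf S$ if this set is empty.

This is removability in $\mathcal G_{\mathbf S}$ in the sense of Akbari et al. (2021). The first lemma collects its elementary properties.

**Lemma 1.**

- *(a) If $X$ is removable in $\mathbf S$, it is removable in every subset of $\mathbf S$ that contains it.*
- *(b) If $X\in\mathbf S$ has no proper descendant in $\mathbf S$, it is removable in $\mathbf S$.*
- *(c) An order $(X_1,\dots,X_s)$ fills exactly $\sum_t|\mathrm{Crit}(X_t,\{X_t,\dots,X_s\})|$ pairs. Hence it is an r-order if and only if each variable is removable in its suffix.*

Let $Y\in\mathbf S$, let $\lambda$ be a sequence of distinct variables of $\mathbf S-Y$, and let $\tau$ be an order of the remaining variables of $\mathbf S$. The effect of delaying $Y$ until after $\lambda$ is

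$$\Phi^Y_{\mathbf S}(\lambda)=C(\lambda,Y,\tau)-C(Y,\lambda,\tau).$$

It does not depend on $\tau$, and one comparison gives its sign. We omit the superscript when the delayed variable is $Y$.

The *loss* of this delay is the number of pairs containing $Y$ that $(\lambda,Y,\tau)$ fills. Its *gain* is the number of pairs not containing $Y$ that $(Y,\lambda,\tau)$ fills and $(\lambda,Y,\tau)$ does not.

**Lemma 2.**

- *(a) $\Phi_{\mathbf S}(\lambda)$ equals the loss minus the gain. If $Y$ is removable in $\mathbf S$, the gain is zero.*
- *(b) $\Phi_{\mathbf S}(X,\lambda)=\Phi_{\mathbf S}(X)+\Phi_{\mathbf S-X}(\lambda)$.*
- *(c) $\Phi_{\mathbf S}(X)=|\mathrm{Crit}(X,\mathbf S)|+|\mathrm{Crit}(Y,\mathbf S-X)|-|\mathrm{Crit}(Y,\mathbf S)|-|\mathrm{Crit}(X,\mathbf S-Y)|$.*

A negative value of $\Phi$ therefore proves that $Y$ is not removable. The difficulty is to find one.

**Example.** Take the DAG with $X\to Y$, with edges from both $X$ and $Y$ to both $A$ and $B$, and with $A\to A'$ and $B\to B'$. The variable $Y$ is not removable, because it is needed to separate $A$ from $B$. Yet $\Phi_{\mathbf V}(W)=0$ for every single variable $W\neq Y$. For instance, letting $A$ pass $Y$ saves the pair $\{A,B\}$ but fills $\{Y,A'\}$. The sequence $(A',A)$ does give a negative value. But if $X$ passes first, which leaves the cost unchanged, then $Y$ becomes removable and no continuation gives a negative value.

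### Testing a Variable

Suppose we know an r-order $\sigma$ over $\mathbf S-Y$. By Lemma 1, its restriction $\sigma_{\mathbf T}$ to any $\mathbf T\subseteq\mathbf S-Y$ is an r-order, and $(X,\sigma_{\mathbf T-X})$ fills exactly $|\mathrm{Crit}(X,\mathbf T)|$ pairs. Hence one comparison decides removability in $\mathbf T$:

$$X\text{ is removable in }\mathbf T\iff C(X,\sigma_{\mathbf T-X})=C(\sigma_{\mathbf T}).\tag{1}$$

Algorithm 1 uses this to decide whether $Y$ is removable in $\mathbf S$. It first lets variables pass $Y$ as long as the cost does not change. As in the example, this may destroy the evidence against $Y$. The algorithm therefore takes each variable that passed and walks backwards from it, keeping an earlier variable only if omitting it would make $\Phi$ positive.

**Algorithm 1: IsRemovable$(Y,\sigma)$**, where $\sigma$ is an r-order over $\mathbf S-Y$.

1. Set $\mathbf S_0\gets\mathbf S$ and $k\gets0$.
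2. While some $X$ is removable in $\mathbf S_k-Y$, as decided by (1), and has $\Phi_{\mathbf S_k}(X)\le0$:
   - If $\Phi_{\mathbf S_k}(X)<0$, return **false**.
   - Set $k\gets k+1$, $X_k\gets X$ and $\mathbf S_k\gets\mathbf S_{k-1}-X$.
3. For $j=2,\dots,k$, set $\lambda\gets(X_j)$ and do the following for $i=j-1,\dots,1$:
   - If $\Phi_{\mathbf S_{i-1}}(\lambda)<0$ or $\Phi_{\mathbf S_{i-1}}(\lambda,X_i)<0$, return **false**.
   - If $\Phi_{\mathbf S_{i-1}}(\lambda)>0$, set $\lambda\gets(X_i,\lambda)$.
4. Return **true**.

For the analysis, fix a total order $\prec$ on $\mathbf V$ in which every variable comes before its proper ancestors. The algorithm does not know this order. Call $\lambda$ an *$A$-sequence* if its last entry is $A$ and every other entry $W$ satisfies $W\prec A$. The next lemma concerns the step at which the evidence against $Y$ disappears.

**Lemma 3.** *Let $X,Y\in\mathbf S$ be distinct. Suppose that $X$ is removable in $\mathbf S-Y$, that $Y$ is removable in $\mathbf S-X$ but not in $\mathbf S$, and that $\Phi_{\mathbf S}(X)=0$. Then there is $A\in\mathbf S$, with $A\prec X$ and $A\prec Y$, such that every $A$-sequence $\lambda$ in $\mathbf S$ with $\Phi_{\mathbf S-X}(\lambda)=0$ satisfies*

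$$\Phi_{\mathbf S}(\lambda)<0\quad\text{or}\quad\Phi_{\mathbf S}(\lambda,X)<0.$$

We show that the backward walk from $A$ produces such a sequence, which gives the following.

**Proposition 2.** *Algorithm 1 returns true if and only if $Y$ is removable in $\mathbf S$. It makes at most $2|\mathbf S|^2$ comparisons.*

### Finding an R-order

To test a candidate for the first position, Algorithm 1 needs an r-order of all the other variables. Computing these orders recursively could take exponential time. Algorithm 2 avoids the recursion by recording each failed test in an integer label. This is a monotone label-raising scheme of the kind used, for example, by Jurdziński (2000).

**Algorithm 2: Learning an r-order.**

1. Set $\ell(X)\gets1$ for all $X\in\mathbf V$.
2. Let $\pi=(X_1,\dots,X_n)$ list $\mathbf V$ by nondecreasing label, breaking ties in a fixed way.
3. For $t=n-1,\dots,1$: if IsRemovable$(X_t,(X_{t+1},\dots,X_n))$ is false, increase $\ell(X_t)$ by one and go to step 2.
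4. Return $\pi$.

**Theorem 2.** *Let $\mathcal G$ be any MAG on $n$ variables, and let $d\le n$ be the number of vertices on its longest directed path. Algorithm 2 returns an r-order of $\mathcal G$ after at most $2dn^4$ comparisons and polynomially many other operations.*

**Remark 1.** A chordal graph has the same separations as a DAG without v-structures on that skeleton. In this case the filled pairs are the fill-in of vertex elimination. Theorem 2 thus finds a perfect elimination ordering of an unknown chordal graph from comparisons of fill-in alone.

## 5 Second Stage: Identifying the MEC

Mokhtarian et al. (2023) recover the MEC from the separating sets found while constructing $\mathcal G^\pi$. These sets are hidden from our search, but comparisons can replace them.

**Algorithm 3: Separating a pair.** The input is an r-order $\pi$ over $\mathbf V$ and variables $Y,W$, with $Y$ before $W$ in $\pi$.

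1. Let $\mathbf S$ be the suffix of $Y$ in $\pi$.
2. While some $X\in\mathbf S\setminus\{Y,W\}$ has $\Phi_{\mathbf S}(X)=0$, delete $X$ from $\mathbf S$.
3. Return $\mathbf Z=\mathbf S\setminus\{Y,W\}$.

**Theorem 3.** *If $\mathbf Z\neq\varnothing$, then $\mathbf Z$ m-separates $Y$ and $W$. If $\mathbf Z=\varnothing$, then $Y$ and $W$ are either adjacent or marginally independent. Consequently, given an r-order, the MEC can be identified with at most $n^4/4$ comparisons and $\binom n2$ marginal independence tests.*

**Corollary 1.** *Two MAGs over $\mathbf V$ are Markov equivalent if and only if they give the same answer to every comparison and have the same marginally independent pairs.*

The marginal tests cannot be dropped, since in every graph with exactly one edge all orders have cost one.

## 6 Conclusion, Limitations, Future Work

R-orders are easier to find than c-orders in a precise sense. Their cost can be minimized with polynomially many comparisons, while the sparsity score for c-orders requires exponentially many evaluations. Local search does not always realize this advantage, but Algorithm 2 does so on every MAG.

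Our bounds count queries to the cost, not CI tests. One exact evaluation of $C$ may itself require exponentially many tests. Moreover, a method that can inspect the graphs $\mathcal G^\pi$ obtains the skeleton from $n$ orders, by placing each variable first once. The results thus describe what the objective reveals to a search, and they do not lower the test complexity of constraint-based learning. We also assume exact comparisons and make no finite-sample claim. Theorem 1 does not cover varying temperatures or other initializations.

The optimal number of comparisons remains open. It is $\Omega(n\log n)$: a deterministic algorithm making $N$ comparisons has at most $3^N$ outputs, and each is correct for at most a $1/m!$ fraction of the relabelings of the DAG in Theorem 1. Narrowing the gap to $O(n^5)$ and handling errors in the comparisons are natural next steps.

## Appendix: Technical Proofs

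### A.1 Proofs for Section 3

**Proof of Proposition 1.** Fix two variables $A,B$. For $\mathbf Z\subseteq\mathbf V\setminus\{A,B\}$, list $\mathbf Z$ first, then $A,B$, then the rest. Form a DAG by drawing all forward edges except $A\to B$.

The only non-adjacent pair is $\{A,B\}$. A separating set must contain all common parents and no common child, so $\mathbf Z$ is the only one. Hence $C^{\mathrm{sp}}(\pi)=\binom n2-1$ if the suffix of $\{A,B\}$ is $\mathbf Z\cup\{A,B\}$, and $C^{\mathrm{sp}}(\pi)=\binom n2$ otherwise. Each order is therefore a minimizer for exactly one $\mathbf Z$.

Run a deterministic algorithm with every answer equal to $\binom n2$. Its queries and its output are minimizers for at most $N+1$ sets $\mathbf Z$. For every other $\mathbf Z$, this is the actual run, and it fails. Averaging over a uniform $\mathbf Z$ and the random choices of the algorithm proves the claim. ∎

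**Proof of Theorem 1.** List the variables as

$$Y,\ A,\ B,\ U_m,\ T_m,\ U_{m-1},\ T_{m-1},\ \dots,\ U_1,\ T_1.$$

Draw all forward edges except $A\to B$ and $Y\to T_i$ for $1\le i\le m$.

*Part 1.* Every separating set of $\{A,B\}$ contains $Y$. Every separating set of $\{Y,T_i\}$ contains $A$, $B$ and $U_i$, since each is a child of $Y$ and a parent of $T_i$. For $i<m$ it must then contain $T_{i+1}$, to block the path $Y\to U_i\leftarrow T_{i+1}\to T_i$.

In an r-order, $Y$ lies in the suffix of $\{A,B\}$, so $A$ or $B$ comes before $Y$. The suffix of $\{Y,T_i\}$ contains both $A$ and $B$, so it must start at $T_i$. For $i<m$ it also contains $T_{i+1}$. Thus $T_1,\dots,T_m$ appear in this order, and there are at most $n!/m!$ r-orders.

*Part 2.* An order starting with $Y$ fills only $\{A,B\}$. Every order starts with $Y$ or has a neighbor that does.

*Part 3.* We use a bottleneck argument for reversible chains, as in Jerrum (1992). The neighbor relation is symmetric, and an order has fewer than $n^2$ neighbors. So a greedy start gives each order probability at most $c=n^2/n!$.

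For an order $\pi$ that fills $f\ge1$ pairs, put $w(\pi)=c\gamma^{f-1}$, with $0^0=1$. Let $p_t(\pi)$ be the probability that the search is at $\pi$ after $t$ steps and has visited no r-order. By Part 2, $p_0\le w$.

Let $P_t$ be the transition matrix of step $t$. For distinct $\pi,\pi'$ that are not r-orders,

$$w(\pi)P_t(\pi,\pi')=Q_t(\pi,\pi')\min\{w(\pi),w(\pi')\}=w(\pi')P_t(\pi',\pi).$$

If $p_{t-1}\le w$, then summing over the orders $\pi$ that are not r-orders gives

$$p_t(\pi')\le\sum_\pi w(\pi)P_t(\pi,\pi')=w(\pi')\sum_\pi P_t(\pi',\pi)\le w(\pi').$$

Hence $p_t\le w\le c$ for all $t$. The columns of $Q_t$ sum to one, so the probability that the first r-order is visited at step $t\geq1$ is at most $c\cdot n!/m!=n^2/m!$. The same bound holds for the start. Summing over $t=0,\dots,N$ completes the proof. ∎

### A.2 Proofs for Section 4

A variable that is $\prec$-smaller than both elements of a pair is an ancestor of neither. So (F1) gives the following.

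**(★)** *A pair separable in $\mathbf S$ stays separable when we delete from $\mathbf S$ any variables that are $\prec$-smaller than both of its elements.*

**Proof of Lemma 1.** (a) Since $\mathrm{Crit}(X,\mathbf S)=\varnothing$, the graph $\mathcal G_{\mathbf S-X}$ is the subgraph of $\mathcal G_{\mathbf S}$ induced on $\mathbf S-X$. Let $e\subseteq\mathbf S-X$, and let $\mathbf Z\subseteq\mathbf S\setminus e$ separate $e$.

Suppose a path of $\mathcal G_{\mathbf S-X}$ between the elements of $e$ is unblocked by $\mathbf Z-X$. Its non-colliders lie outside $\mathbf Z$, and its colliders are ancestors of $\mathbf Z\cup e$ in $\mathcal G_{\mathbf S}$. It is therefore unblocked by $\mathbf Z$ in $\mathcal G_{\mathbf S}$, contradicting (F2). So $\mathbf Z-X$ separates $e$ in $\mathcal G_{\mathbf S-X}$, and hence in $\mathcal G$. Thus $X$ can be dropped from every separating set within $\mathbf S$, which proves (a).

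(b) For $e\subseteq\mathbf S-X$ we have $X\notin\mathrm{Anc}(e)$. The set in (F1) is therefore the same for $\mathbf S$ and $\mathbf S-X$.

(c) Delete the variables one at a time in the given order. A pair is filled exactly when it stops being separable while both of its elements are still present. This happens at most once for each pair, and $\mathrm{Crit}(X_t,\{X_t,\dots,X_s\})$ is the set of pairs for which it happens at step $t$. ∎

**Proof of Lemma 2.** (a) The order $(Y,\lambda,\tau)$ fills no pair containing $Y$. For any other pair, its suffix in $(\lambda,Y,\tau)$ is its suffix in $(Y,\lambda,\tau)$, possibly with $Y$ added. So the delay cannot cause such a pair to be filled, and the formula follows. If $Y$ is removable in $\mathbf S$, then by Lemma 1(a) adding $Y$ to the suffix does not affect separability, so the gain is zero.

(b) Add and subtract $C(X,Y,\lambda,\tau)$.

(c) Apply Lemma 1(c) to $(X,Y,\tau)$ and $(Y,X,\tau)$. ∎

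**Proof of Lemma 3.** Write $\mathcal P_X=\mathrm{Crit}(X,\mathbf S)$ and $\mathcal P_Y=\mathrm{Crit}(Y,\mathbf S)$. By Lemma 2(c) and the hypotheses, $|\mathcal P_X|=|\mathcal P_Y|>0$.

For a pair avoiding $X$ and $Y$, the two removability hypotheses make separability in $\mathbf S-X$, in $\mathbf S\setminus\{X,Y\}$ and in $\mathbf S-Y$ equivalent. Such a pair thus lies in $\mathcal P_X$ if and only if it lies in $\mathcal P_Y$. Consequently,

$$q:=|\{e\in\mathcal P_X:Y\in e\}|=|\{e\in\mathcal P_Y:X\in e\}|.$$

Let $A$ be the $\prec$-smallest variable belonging to a pair of $\mathcal P_X\cup\mathcal P_Y$. By (★), each pair of $\mathcal P_X$ has an element smaller than $X$, and each pair of $\mathcal P_Y$ has an element smaller than $Y$. Both sets are nonempty, so $A\prec X$ and $A\prec Y$.

Let $\lambda$ be an $A$-sequence with $\Phi_{\mathbf S-X}(\lambda)=0$. Consider the following orders over $\mathbf S$:

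$$\pi_0=(Y,\lambda,X,\tau),\qquad\pi_1=(\lambda,Y,X,\tau),\qquad\pi_2=(\lambda,X,Y,\tau).$$

Then $\Phi_{\mathbf S}(\lambda)=C(\pi_1)-C(\pi_0)$ and $\Phi_{\mathbf S}(\lambda,X)=C(\pi_2)-C(\pi_0)$. The order $\pi_0$ fills every pair of $\mathcal P_Y$. By (★) and the choice of $A$, every $e\in\mathcal P_X\cup\mathcal P_Y$ satisfies the following.

- (i) If $A\in e$, then neither $\pi_1$ nor $\pi_2$ fills $e$.
- (ii) If $A\notin e$, then $e$ is disjoint from $\lambda$ and separable in $\mathbf S\setminus\lambda$.

We now determine which pairs containing $Y$ can be filled by $\pi_1$ or $\pi_2$. The pair $\{X,Y\}$ cannot, by (★). Next, let $\{Y,W\}$ be separable in $\mathbf S-X$. Since $Y$ is removable in $\mathbf S-X$ and $\Phi_{\mathbf S-X}(\lambda)=0$, Lemma 2(a) shows that this pair is separable in its suffix in $(\lambda,Y,\tau)$. Its suffixes in $\pi_1$ and $\pi_2$ contain that set, so neither order fills it. Only the $q$ pairs of $\mathcal P_X$ containing $Y$ remain. By (i) and (ii), $\pi_1$ fills none of them.

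*Case 1: $A$ belongs to a pair of $\mathcal P_Y$.* This pair is filled by $\pi_0$ and, by (i), not by $\pi_1$. The delay from $\pi_0$ to $\pi_1$ has loss zero and gain at least one. Hence $\Phi_{\mathbf S}(\lambda)<0$.

*Case 2: $A$ belongs to no pair of $\mathcal P_Y$.* Then $A$ belongs to a pair of $\mathcal P_X\setminus\mathcal P_Y$, which must be $\{Y,A\}$. By (i), $\pi_2$ does not fill this pair, so the delay from $\pi_0$ to $\pi_2$ has loss at most $q-1$. By (ii), the $q$ pairs of $\mathcal P_Y$ containing $X$ have suffix $\mathbf S\setminus\lambda$ in $\pi_2$ and are separable there. So the gain is at least $q$, and $\Phi_{\mathbf S}(\lambda,X)<0$. ∎

**Proof of Proposition 2.** If $Y$ is removable in $\mathbf S$, then Lemmas 1(a) and 2(a) show that no negative value of $\Phi$ occurs. The algorithm returns true.

Suppose now that $Y$ is not removable in $\mathbf S$ and that step 2 does not return false. Then

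$$\Phi_{\mathbf S_{i-1}}(X_i)=0\qquad(1\le i\le k).\tag{2}$$

We first show that $Y$ is the $\prec$-smallest element of $\mathbf S_k$. If the smallest element were $X\ne Y$, then $X$ would be removable in both $\mathbf S_k$ and $\mathbf S_k-Y$ by Lemma 1(b). Lemma 2(a), applied to $X$, would give $\Phi^Y_{\mathbf S_k}(X)=-\Phi^X_{\mathbf S_k}(Y)\le0$. The loop in step 2 would then not have stopped.

In particular, $Y$ is removable in $\mathbf S_k$. Let $p\in\{1,\dots,k\}$ be the largest index such that $Y$ is not removable in $\mathbf S_{p-1}$. Lemma 3 applies to $\mathbf S_{p-1}$, $X_p$ and $Y$, and gives a variable $A\in\mathbf S_p$ with $A\prec Y$. Then $A\notin\mathbf S_k$, so $A=X_j$ for some $j>p$.

Assume the algorithm reaches this value of $j$, since otherwise it has already returned false. We claim that for $i=j-1,\dots,p$, at the start of iteration $i$,

$$\lambda\text{ is an }A\text{-sequence in }\mathbf S_i\quad\text{and}\quad\Phi_{\mathbf S_i}(\lambda)=0.\tag{3}$$

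For $i=j-1$ this is (2). Suppose (3) holds for some $i>p$. Then $Y$ is removable in $\mathbf S_{i-1}$, so $\Phi_{\mathbf S_{i-1}}(\lambda)\ge0$. If this value is zero, $\lambda$ is unchanged and (3) holds for $i-1$.

If the value is positive, $\lambda$ is replaced by $(X_i,\lambda)$. Lemma 2(b), together with (2) and (3), gives $\Phi_{\mathbf S_{i-1}}(X_i,\lambda)=0$. It remains to show that $X_i\prec A$.

Since $\Phi_{\mathbf S_{i-1}}(\lambda)>0$, an order $(\lambda,Y,\tau)$ over $\mathbf S_{i-1}$ fills some pair $\{Y,W\}$. Suppose $W\ne X_i$. In the expression for $\Phi_{\mathbf S_{i-1}}(X_i)$ in Lemma 2(c), the last three terms vanish, so (2) shows that $X_i$ is removable in $\mathbf S_{i-1}$. Hence $\{Y,W\}$ is separable in $\mathbf S_i$. Deleting $X_i$ from the order only shrinks the suffix of this pair, so the resulting order over $\mathbf S_i$ also fills it. As $Y$ is removable in $\mathbf S_i$, Lemma 2(a) gives $\Phi_{\mathbf S_i}(\lambda)>0$, contradicting (3).

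Thus $W=X_i$. That is, $\{Y,X_i\}$ is separable in $\mathbf S_{i-1}$ but not in $\mathbf S_{i-1}\setminus\lambda$. If $A\prec X_i$, then every entry of $\lambda$ is smaller than both $Y$ and $X_i$, contradicting (★). So $X_i\prec A$, and the claim is proved.

At iteration $i=p$, statement (3) and Lemma 3 show that the algorithm returns false.

Finally, let $s=|\mathbf S|$. Step 2 makes at most two comparisons per candidate in each round, so at most $2\sum_{r<s}r\le s^2$ in total. Step 3 makes at most $2\binom k2\le s^2$. ∎

**Proof of Theorem 2.** Step 3 of Algorithm 2 proceeds from right to left and stops at the first failure. By Proposition 2 and Lemma 1(c), each call therefore receives an r-order as its second argument, and any returned order is an r-order.

Let $h(X)\le d$ be the number of vertices on a longest directed path starting at $X$. We show that $\ell\le h$ throughout. This holds initially. Suppose it holds in some round and $\ell(X_t)=h(X_t)$. Every later variable $X$ satisfies

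$$h(X)\ge\ell(X)\ge\ell(X_t)=h(X_t),$$

so it is not a proper descendant of $X_t$. By Lemma 1(b), $X_t$ is removable in its suffix, and its label is not increased.

There are thus at most $n(d-1)$ increases and at most $nd$ rounds. Each round makes fewer than $n$ calls, and each call makes at most $2n^2$ comparisons. The remaining work is sorting and manipulating lists of length at most $n$. ∎

### A.3 Proofs for Section 5

Fix $Y\in\mathbf S$. Define an auxiliary directed graph on $\mathbf S-Y$ by drawing an arc $X\rightsquigarrow U$ whenever $\{Y,U\}\in\mathrm{Crit}(X,\mathbf S)$.

**Lemma 4.** *If $X\rightsquigarrow U$, then $X\in\mathrm{Anc}(\{Y,U\})$. The auxiliary graph is acyclic.*

**Proof.** The first statement follows from (F1). Suppose there is a cycle. If one of its vertices lies outside $\mathrm{Anc}(Y)$, then it is a proper ancestor of its successor, which also lies outside $\mathrm{Anc}(Y)$. Continuing around the cycle produces a directed cycle in $\mathcal G$, which is impossible. So the cycle lies in $\mathrm{Anc}(Y)$.

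Take an arc $X\rightsquigarrow U$ of the cycle. Both $X$ and $U$ have incoming arcs, so $\{Y,X\}$ and $\{Y,U\}$ are separable in $\mathbf S$. Put $\mathbf N=(\mathrm{Anc}(Y)\cap\mathbf S)\setminus\{Y,X,U\}$. By (F1),

$$Y\perp X\mid\mathbf N\cup\{U\}\quad\text{and}\quad Y\perp U\mid\mathbf N\cup\{X\}.$$

By (F3), $Y\perp U\mid\mathbf N$. So $\{Y,U\}$ is separable in $\mathbf S-X$, contradicting $X\rightsquigarrow U$. ∎

**Proof of Theorem 3.** By Lemma 1, $Y$ is removable in every set $\mathbf S$ that occurs in Algorithm 3. By Lemma 2(a), $\Phi_{\mathbf S}(X)$ is then the number of arcs leaving $X$ in the auxiliary graph of $\mathbf S$.

Suppose $\mathbf Z=\varnothing$ and $Y,W$ are non-adjacent. Since $\pi$ is an r-order, $\{Y,W\}$ is separable in the initial set $\mathbf S$. A deleted variable has no arc to $W$, so each deletion preserves this property. The pair is therefore separable in $\{Y,W\}$, which means that it is marginally independent.

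Suppose $\mathbf Z\ne\varnothing$, and consider the final set $\mathbf S$. Its auxiliary graph has vertex set $\mathbf Z\cup\{W\}$, and every vertex of $\mathbf Z$ has an outgoing arc. By acyclicity, every vertex of $\mathbf Z$ has a path to $W$. In particular, $W$ has an incoming arc, so $\{Y,W\}$ is separable in $\mathbf S$. Applying Lemma 4 along these paths gives $\mathbf Z\subseteq\mathrm{Anc}(\{Y,W\})$. By (F1), $\mathbf Z$ m-separates $Y$ and $W$.

Algorithm 3 makes at most $n^2/2$ comparisons per pair, hence at most $n^4/4$ over all pairs. After one marginal test for each pair with $\mathbf Z=\varnothing$, we know the skeleton and a separating set for every non-adjacent pair. From this input, the complete orientation rules of Zhang (2008) produce the partial ancestral graph that represents the MEC. ∎

**Proof of Corollary 1.** The cost and the marginal independencies depend only on the m-separations, so Markov equivalent MAGs agree on both. Conversely, if two MAGs agree on all comparisons and marginal independencies, then Algorithms 2 and 3 and the orientation rules run identically on them. By Theorems 2 and 3, they have the same MEC. ∎
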